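\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Small Smooth Cost Perturbations Prescribe the Unique Feedback Nash Equilibrium of Stable Dynamic Games with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Numerical methods for dynamic games often aim at the feedback Nash equilibrium of a model that is known only approximately. We ask how far such a model determines this equilibrium. We consider smooth deterministic games with a stable equilibrium, strongly monotone stage games and first-order externalities of full rank. For any finite input sequence and any $r$, we construct a history-dependent perturbation of the costs, of size $\delta$ in $C^r$, whose unique feedback equilibrium begins with that sequence. A horizon of $\log_2\log(1/\delta)+O(1)$ stages suffices, and this is sharp up to the additive constant. For contracting dynamics with compact input sets, we characterize the trajectories that can be prescribed over nearly the whole horizon $T$. In that setting, every open-loop Nash equilibrium is the unique feedback equilibrium trajectory of a game at distance $e^{-T^2}$, apart from the last $2\log_2T+O(1)$ stages. For linear-quadratic games that start at their steady state and satisfy a spectral condition, no history dependence is needed: a change of order $e^{-cT^2}$ in the terminal cost moves the first input anywhere in a fixed ball. An explicit example is provided.
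\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns deterministic, finite-horizon, discrete-time games with full information. Their two standard solutions are the \emph{open-loop Nash equilibrium} (OLNE) and the \emph{feedback Nash equilibrium} (FNE) \cite{basar}. An OLNE is easier to compute. An FNE is usually preferred, because it is subgame perfect and because backward induction often makes it unique.

Di and Lamperski \cite{di} sought both at once. They extended Newton's method and differential dynamic programming (DDP) to games, with the aim of finding an OLNE that is also an approximate FNE. They also named imperfect model information as an important open direction. Two questions follow. Is an OLNE the feedback equilibrium of a nearby game? How much does an accurate but inexact model say about the FNE?

Under the assumptions summarized below, the first answer is yes, apart from a few final stages. The reason lies in the second answer: the model says very little.

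\subsection{Methods Overview}

At an equilibrium, the derivative of a player's cost with respect to its own input is zero. Its derivatives with respect to the other inputs are generally not. We call these the \emph{externalities}. The analysis in \cite[Appendix A.3]{di} treats both kinds of derivative as vanishing at a stationary point. Our starting point is the term that is dropped there.

A small incentive shifts a stage equilibrium, and through the externalities it changes the players' costs at first order. The incentive itself is a slope over a short distance, so its amplitude is of second order. Each stage of the Bellman recursion can therefore take the square root of a perturbation. We use this to build an amplifier that delivers prescribed smooth transfers while keeping every stage equilibrium unique. A second construction finds bounded transfers that make a given approximate equilibrium path the only equilibrium path.

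\subsection{Our Contribution}

We assume that the nominal game has a smooth, stable FNE, strongly monotone stage games and externalities of full rank. Strategies are pure and equilibria are global. In the first three results, the perturbation may depend on the whole input sequence.
\begin{enumerate}
\item Any fixed finite input sequence begins the unique FNE of a game that is $\delta$-close in $C^r$, once $T\ge\log_2\log(1/\delta)+C$ (Theorem~\ref{thm:any}). Unconstrained games are included.
\item If $T\le\log_2\log(1/\delta)-m$ with $m$ large, no perturbation of size $\delta$ moves the first input by more than $Ce^{-2^m}$ (Theorem~\ref{thm:lower}).
\item With contracting dynamics and compact input sets, the long trajectories that can be prescribed by uniformly small perturbations are the paths of continuous approximate equilibria. A total regret $D$ corresponds to $O(D)$ lost final stages (Theorem~\ref{thm:long}). For OLNEs and for individually rational trajectories, the perturbation is also small in $C^r$ (Corollaries~\ref{cor:olne} and~\ref{cor:ir}).
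\item For linear-quadratic (LQ) games that start at their steady state and satisfy a spectral condition, a superexponentially small change of the terminal cost alone has an effect of fixed size (Theorem~\ref{thm:terminal}).
\end{enumerate}

\subsection{Paper Outline}

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:amp} and~\ref{sec:sel} give the two constructions. The theorems are in Section~\ref{sec:main}, an example is in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. The longer estimates are in the appendix.

\section{Literature Survey}
\label{sec:lit}

It has been known since Starr and Ho \cite{starr} that OLNEs and FNEs differ in nonzero-sum games. Local connections between them in zero-sum games are studied in \cite{gupta}. Methods based on quadratic approximation along a trajectory include \cite{di,di2,ilq}. Laine et al.\ \cite{laine} observed that the exact FNE conditions involve derivatives whose order grows with the horizon. They introduced a tractable quasi-equilibrium and remarked that its error might be impossible to bound. Within the LQ class, long horizons are studied in \cite{bridging}, and errors of receding-horizon approximations are bounded in \cite{varga}. We study the sensitivity of the exact FNE to perturbations that are not quadratic.

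The closest ideas come from repeated games. Radner \cite{radner} showed that $\epsilon$-equilibria can sustain cooperation over a finite horizon. Chou and Geanakoplos \cite{chou} and Conlon \cite{conlon} showed that in smooth games a very small commitment or irrationality suffices. The trade of second-order losses against first-order gains, which produces our double logarithm, is due to them. Approximate equilibria can also be viewed as exact equilibria of nearby games \cite{mailath}, and deposits can sustain cooperation \cite{deposits}. These results make a desired outcome \emph{one} of the equilibria. We must also remove all other equilibria at every history, control derivatives of the perturbation, and allow a state.

Small switching costs select a unique equilibrium in certain repeated coordination games \cite{lipman}. Weinstein and Yildiz \cite{wy1,wy2} obtain uniqueness in general by perturbing higher-order beliefs. Our games have complete information.

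We borrow three further devices: promised values as a state \cite{aps}, small fines that create iterated dominance \cite{am}, and the use of an accurate approximate solution to prove nonlinear instability \cite{grenier}.

\section{Perturbed Dynamic Game Problem Formulation}
\label{sec:problem}

This section introduces the game, the solution concept, the assumptions and the notation.

\subsection{Problem Formulation}

\begin{problem}
\label{prob}
\textbf{Perturbed dynamic game.}
Player $n\in\{1,\dots,N\}$ chooses inputs $u_{n,k}\in U_n$ to minimize $J_n(u)+\psi_n(u)$, where
\begin{align*}
J_n(u)&=\sum_{k=0}^{T-1}c_{n,k}(x_k,u_k)+c_{n,T}(x_T),\\
x_{k+1}&=f_k(x_k,u_k),\qquad x_0\text{ fixed}.
\end{align*}
\end{problem}

Each $U_n$ is closed and convex with nonempty interior, and $u_k\in U=\prod_nU_n\subseteq\R^{n_u}$. The states lie in a convex set $X\subseteq\R^{n_x}$ with $f_k(X\times U)\subseteq X$. Both $U$ and $X$ may be the whole space. The functions $f_k$ and $c_{n,k}$ are $C^\infty$ on the whole space and may depend on $T$. The \emph{nominal game} has $\psi=0$.

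Omitting the player index gives the vector over all players. We write $J^k=\sum_{j<k}c_j(x_j,u_j)$ for the cost incurred before stage $k$.

\subsection{Feedback Nash Equilibrium}

Since $\psi$ may depend on all inputs, we run the Bellman recursion with the history $h=u_{<k}\in U^k$ as the state.

\begin{definition}
\label{def:fne}
The game has a \emph{unique FNE} $\sigma$ if there are functions $P_k:U^k\to\R^N$, with $P_T=J+\psi$, such that for every $k<T$ and $h\in U^k$:
\begin{itemize}
\item the static game with costs $P_{k+1}(h,\cdot)$ has exactly one Nash equilibrium $\sigma_k(h)$;
\item $P_k(h)=P_{k+1}(h,\sigma_k(h))$.
\end{itemize}
If the trajectory of $\sigma$ begins with $\bar u\in U^K$, we say that $\psi$ \emph{selects} $\bar u$.
\end{definition}

By backward induction, $\sigma$ is then the only pure subgame perfect equilibrium. If $\psi$ depends only on $x_T$, then $\sigma_k$ depends only on $x_k$ and is the usual FNE.

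\subsection{Regularity, Stability and Externalities}

All constants in the assumptions are uniform in $k$ and $T$. Given smooth policies $\phi_k$ and values $V_k$ with $V_T=c_T$, define
\begin{align*}
Q_k(x,u)&=c_k(x,u)+V_{k+1}(f_k(x,u)),\\
E_k(x,v)&=Q_k(x,\phi_k(x)+v)-Q_k(x,\phi_k(x)),\\
F_k(x,v)&=\big(\nabla_{v_n}E_{n,k}(x,v)\big)_{n=1}^N\in\R^{n_u},\\
W_k(x)&=\partial_vE_k(x,0)\in\R^{N\times n_u}.
\end{align*}
Throughout, $v_k=u_k-\phi_k(x_k)$.

\begin{assumption}[Regularity]
\label{as:reg}
There are such $\phi_k,V_k$ and constants $\mu,\rho_0>0$ for which, at every $x\in X$:
\begin{itemize}
\item $V_k(x)=Q_k(x,\phi_k(x))$ and $F_k(x,0)=0$;
\item the ball of radius $\rho_0$ about $\phi_k(x)$ lies in $U$;
\item $(v-v')^\top(F_k(x,v)-F_k(x,v'))\ge\mu|v-v'|^2$ on $U-\phi_k(x)$.
\end{itemize}
The maps $f_k$, $\phi_k$ and $\nabla Q_{n,k}$ have bounded values at the origin and bounded derivatives of each positive order.
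\end{assumption}

Thus $\phi$ is the unique FNE of the nominal game.

\begin{assumption}[Stability and externalities]
\label{as:ext}
There are sets $\mathcal G_k$ inside a fixed ball, and $w_0>0$, such that $W_kW_k^\top\succeq w_0I$ on $\mathcal G_k$. For each $R$ there is $k_R$ with the following property. If $|x_j|\le R$, $j+k_R\le l<T$ and $|v_k|\le\rho_0$ for $j\le k<l$, then $x_l\in\mathcal G_l$.
\end{assumption}

The diagonal blocks of $W_k$ are zero. For two players, full rank says that each input has a first-order effect on the other player's cost-to-go. In optimal control and in two-player zero-sum games, $W_k=0$.

For example, take an unconstrained LQ game with a stabilizing stationary affine FNE, and use its values as terminal costs. Both assumptions hold if the stage game is strongly monotone and $W$ has full rank at the steady state.

The last assumption is needed only for Theorem~\ref{thm:long} and its corollaries.

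\begin{assumption}[Fading memory]
\label{as:fade}
The sets $X$ and $U$ are compact. The maps $f_k(\cdot,u)$ are uniform contractions of $X$ in a fixed norm. The costs $c_{n,k}$, $k\le T$, and their derivatives of each order are bounded on $X\times U$.
\end{assumption}

In that case, the costs of two trajectories over any interval of stages starting at $j$ differ by at most
\begin{equation}
\label{eq:fade}
C\Big(|x_j-x_j'|+\sum_k|u_k-u_k'|\Big),
\end{equation}
where the sum runs over the interval.

\subsection{Notation for Derivatives}

Fix an integer $r\ge0$ and let $0<\delta\le1/e$. The norm $\norm{\psi}_r$ is the supremum on $U^T$ of all partial derivatives of orders $0,\dots,r$. Constants $C$ may depend on $r$ and on the data in the assumptions. They never depend on $T$ or $\delta$, and they depend on $K$ only in Theorem~\ref{thm:any}.

A function has \emph{scale} $S\ge1$ if its partial derivatives of each order $1\le j\le r$ are bounded by $S^j$. By the chain rule, applying a map with bounded derivatives to boundedly many functions of scale $S$ gives scale $CS$. In particular, $x_k$ and $v_k$ have scale $C^{k+1}$ as functions of the inputs.

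Finally, $\chi$ denotes a smooth, radial, radially nonincreasing cutoff with $\chi(d)=1$ for $|d|\le1/2$ and $\chi(d)=0$ for $|d|\ge1$. Its value on an empty vector is $1$.

\section{Stagewise Amplification}
\label{sec:amp}

This section shows that a tiny perturbation can act as a large transfer a few stages earlier.

\subsection{Construction Overview}

We adjoin states $s\in[0,1]$ and $y\in\R^N$, and arrange that
\begin{equation}
\label{eq:value}
P_k=J^k+V_k(x_k)+s_ky_k .
\end{equation}
The vector $sy\le0$ is a credit promised to the players. Deviations reduce $s$, and a large deviation cancels the credit.

At stage $k$ we choose a radius $\rho>0$ and a smooth direction $\omega=\omega_k(x,s,y)\in\R^{n_u}$. Set
\begin{align*}
a&=\int_0^1\partial_vE_k(x,ts\omega)\,\omega\,dt,\\
\vartheta&=-\int_0^1\partial_vF_k(x,ts\omega)\,\omega\,dt,
\end{align*}
so that $sa=E_k(x,s\omega)$ and $s\vartheta=-F_k(x,s\omega)$. With $d=v-s\omega$, the update is
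\begin{equation}
\label{eq:update}
s^+=s\,\chi(d/\rho),\qquad y_n^+=y_n-a_n+\vartheta_n^\top d_n .
\end{equation}

\begin{lemma}
\label{lem:step}
Under Assumption~\ref{as:reg} there is $C_0\ge1$ with the following property. Let $x\in X$. Suppose that $s=0$, or that
\begin{equation}
\label{eq:cond}
\phi_k(x)+s\omega\in U,\quad y-a\le0,\quad\rho\ge C_0|\vartheta| .
\end{equation}
Then the static game $G(v)=E_k(x,v)+s^+y^+$ has the unique equilibrium $v=s\omega$, and $G(s\omega)=sy$.
\end{lemma}

\begin{pf*}{Proof.}
The case $s=0$ is Assumption~\ref{as:reg}. Otherwise write
\[
G_n=E_{n,k}+\chi(d/\rho)\,s\vartheta_n^\top d_n+\chi(d/\rho)\,s(y_n-a_n).
\]
Stack the gradients of the middle terms with respect to the players' own inputs. The resulting map equals $-F_k(x,s\omega)$ at $d=0$. Its Lipschitz constant is at most $C|\vartheta|/\rho$, which is at most $\mu/2$ for large $C_0$. The last term is a nondecreasing function of $|d|$. Hence
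\begin{equation}
\label{eq:onepoint}
\sum_nd_n^\top\nabla_{v_n}G_n\ge\frac\mu2|d|^2 .
\end{equation}
At an equilibrium no player gains by moving toward $s\omega_n$. Every summand is then nonpositive, so $d=0$. Conversely, when $d_{-n}=0$, \eqref{eq:onepoint} shows that $G_n$ increases along each ray from $d_n=0$. Finally, $G(s\omega)=sa+s(y-a)=sy$. \hfill\qed
\end{pf*}

So if $\psi=s_Ty_T$ and \eqref{eq:cond} holds whenever $s>0$, the recursion of Definition~\ref{def:fne} is uniquely solvable and gives \eqref{eq:value}. The next lemma says that a credit can be paid off quickly.

\begin{lemma}
\label{lem:amp}
Let Assumptions~\ref{as:reg} and~\ref{as:ext} hold and let $R,b,S\ge1$. Let $s_K\in[0,1]$ and $y_K\in\R^N$ be smooth functions on $U^K$. Suppose that, wherever $s_K>0$, they have scale $S$ and satisfy $|x_K|\le R$ and $y_K\in[-2b,0]^N$. There is $C=C(R)$ such that, if
\begin{equation}
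\label{eq:tail}
T-K\ge\log_2\!\big(\log\tfrac1\delta+r(K+\log S)\big)+Cb,
\end{equation}
then some smooth $\psi$ with $\norm\psi_r\le\delta$ makes the recursion uniquely solvable at all stages $k\ge K$, with $P_K=J^K+V_K(x_K)+s_Ky_K$.
\end{lemma}

\subsection{Details of the Amplifier}
\label{sec:ampdetails}

Regard $a$ as a function of $(x,s,\omega)$, and let $W_k^\dagger$ be the right pseudoinverse of $W_k$. On a fixed neighborhood of $\mathcal G_k\times[0,1]$, the map $p\mapsto a(x,s,W_k^\dagger p)$ vanishes at $p=0$, has derivative $I$ there, and has uniformly bounded higher derivatives nearby. The inverse function theorem gives $\eta_0>0$ and smooth maps $\Omega_k(x,s,q)$, with uniformly bounded derivatives, such that
\[
a(x,s,\Omega_k(x,s,q))=q\quad\text{for }|q|_\infty\le\eta_0 .
\]
Both $\Omega_k$ and the corresponding $\vartheta$ vanish at $q=0$. They are thus bounded by $C_1|q|_\infty$ for some $C_1\ge1$. We extend $\Omega_k$ smoothly to all arguments by a cutoff.

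Put $C_2=3C_0C_1$ and $C_3=3C_1C_2$. Fix $\beta>0$ with
\[
3\beta\le\eta_0,\quad(3C_1+C_2)\beta\le\rho_0,\quad C_3\beta\le1/2 .
\]
Call a history \emph{live} if $s_k>0$. On live histories we maintain $y_k\in[-2b_k,0]^N$, where $b_K$ is $b$ rounded up to a multiple of $\beta$. There are four phases. In the last three, $\omega=\Omega_k(x,s,q)$, so that $a=q$.

\begin{enumerate}
\item \emph{Waiting.} For $k_R$ stages take $\omega=0$, $\rho_k=C_2\beta$ and $b_{k+1}=b_k$.
\item \emph{Repayment.} While $b_k\ge2\beta$, take $\rho_k=C_2\beta$ and
\[
b_{k+1}=b_k-\beta,\qquad q=\beta(\one+2y/b_k).
\]
\item \emph{Squaring.} For $M$ stages take $\rho_k=C_2b_k$ and
\begin{equation}
\label{eq:square}
b_{k+1}=3C_1b_k\rho_k,\qquad q=y+b_{k+1}\one .
\end{equation}
\item \emph{Smoothing.} For the last $r$ stages use \eqref{eq:square} with the fixed radius $\rho_k=C_2b_{T-r}$.
\end{enumerate}
The squaring phase takes all the spare stages, so $M=T-K-O(b)$.

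We verify \eqref{eq:cond} and the range of $y_k$ by induction along live histories. Both are immediate during the waiting phase. Later, let $m_k=\min(\beta,b_k)$. Then $|q|_\infty\le3m_k$ and $\rho_k\ge C_2m_k\ge C_0|\vartheta|$. Also $|\omega|\le3C_1\beta$, so $\phi_k+s\omega\in U$. A history stays live only if $|d|<\rho_k$, which gives $|v_k|\le\rho_0$. Hence $x_k\in\mathcal G_k$ after the waiting phase.

During repayment,
\[
y-q=(1-2\beta/b_k)y-\beta\one\in[-2b_{k+1}+\beta,-\beta]^N,
\]
and $|\vartheta_n^\top d_n|\le C_3\beta^2\le\beta$. In the last two phases, $y-q=-b_{k+1}\one$ and $|\vartheta_n^\top d_n|\le b_{k+1}$. In both cases $y-a\le0$ and $y^+\in[-2b_{k+1},0]^N$.

By Lemma~\ref{lem:step}, $\psi=s_Ty_T$ produces the values claimed in Lemma~\ref{lem:amp}. The bound $\norm\psi_r\le\delta$ is proved in Appendix~\ref{app:amp}.

\section{Equilibrium Selection by Bounded Transfers}
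\label{sec:sel}

Forcing $K$ inputs one at a time can require transfers that grow with $K$. This section gives a bound that depends only on how far the target is from being an equilibrium path.

\subsection{Construction Overview}

\begin{definition}
A \emph{$D$-equilibrium} of length $K$ is a profile of maps $\sigma_k:U^k\to U$, $k<K$, such that no player can lower $J_n^K$ by more than $D$, in any subgame, by changing its strategy. It is \emph{$\Lambda$-Lipschitz}, with $\Lambda\ge2$, if
\[
|\sigma_k(u_{<k})-\sigma_k(u'_{<k})|\le\Lambda\max_{j<k}|u_j-u'_j| .
\]
\end{definition}

\begin{lemma}
\label{lem:sel}
Let Assumptions~\ref{as:reg} and~\ref{as:fade} hold, and let $\bar u\in U^K$ be the path of a continuous $D$-equilibrium $\sigma$. There is a smooth $P_K:U^K\to\R^N$ with
\begin{equation}
\label{eq:selbound}
|P_K-J^K|_\infty\le C(1+D)
\end{equation}
such that the $K$-stage game with costs $P_K$ has a unique FNE, and its path is $\bar u$. If $\sigma$ is $\Lambda$-Lipschitz, then $P_K$ has a scale $S$ with $\log S\le CK^2\log\Lambda$.
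\end{lemma}

There are two difficulties. First, $\sigma$ gives no incentives when several players deviate together. We handle this by recording only the deviation of the player with the highest index. Second, corrections made at each stage could accumulate. We prevent this by resetting a player's account whenever another player deviates.

\subsection{Details of the Selection}

Call $w,w'\in U^K$ \emph{linked} if, for every $n$ and $k$, at least one of the following holds:
\begin{itemize}
\item $|w_{n,k}-w'_{n,k}|\le2\epsilon$;
\item $|w_{n,k}-\sigma_{n,k}(w_{<k})|\le2\epsilon$, and likewise for $w'$.
\end{itemize}
Choose $0<\epsilon\le K^{-2}$ so that linked sequences satisfy
\begin{equation}
\label{eq:linked}
\max_k|w_k-w_k'|\le K^{-2}.
\end{equation}
This is possible by compactness and continuity, since sequences linked with $\epsilon=0$ coincide. In the Lipschitz case, induction on $k$ shows that $\epsilon=(C\Lambda)^{-CK}$ works.

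Choose smooth $U$-valued maps $\hat\sigma_k$ within $\epsilon$ of $\sigma_k$, with $\hat\sigma_k(\bar u_{<k})=\bar u_k$. To obtain them, mollify $\sigma_k$ composed with the projection onto $U^k$, and blend the result with the constant $\bar u_k$ near $\bar u_{<k}$.

Define the deviation $d_k$ and the \emph{record} $\tilde u_k\in U$ by
\begin{align*}
d_k&=u_k-\hat\sigma_k(\tilde u_{<k}),\\
\tilde u_{n,k}&=\hat\sigma_{n,k}(\tilde u_{<k})+\chi(d_{>n,k}/\epsilon)\,d_{n,k}.
\end{align*}
Here $d_{>n}$ and $d_{<n}$ collect the players with higher and lower indices. Let $\tilde w^k\in U^K$ be the record $\tilde u_{<k}$ completed by following $\hat\sigma$. Let $w^k$ be the true history $u_{<k}$ followed by the same completion. The \emph{forecast} is $\hat J_k=J^K(w^k)$. In particular, $\hat J_K=J^K$.

Fix $n$ and $k$. Let $\hat J^\circ$ be the value that $\hat J_{n,k+1}$ takes when $d_{n,k}$ is replaced by zero. Choose a smooth $g\ge0$, with bounded derivatives of positive order, such that $t_+-1\le g(t)\le t_+$. Starting from $P_0=\hat J_0$, set
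\begin{subequations}
\label{eq:sel}
\begin{align}
\alpha&=\chi(2d_{>n}/\epsilon),\qquad\gamma=\chi(d_{<n}/\epsilon),\\
Z&=\alpha P_{n,k}+(1-\alpha)\hat J^\circ,\\
Y&=Z+\big(1-\chi(d_n/\epsilon)\big)g(\hat J_{n,k+1}-Z)+\frac{|d_n|^2}{K},\\
P_{n,k+1}&=\gamma Y+(1-\gamma)\hat J_{n,k+1}.
\end{align}
\end{subequations}

The quantity $Z$ does not depend on $d_n$. If $d_{<n}=0$, then $\gamma=1$, so $d_n=0$ is the unique minimizer of $P_{n,k+1}$ for every $d_{>n}$. Taking $n=1,\dots,N$ in turn shows that $d=0$ is the unique equilibrium of the stage. There $\alpha=1$ and $P_{k+1}=P_k$. Hence the game $P_K$ has a unique FNE, with path $\bar u$. The bounds in Lemma~\ref{lem:sel} are proved in Appendix~\ref{app:sel}.

\section{Sensitivity and Equilibria}
\label{sec:main}

Our first main result places no restriction on the target inputs.

\begin{theorem}
\label{thm:any}
Let Assumptions~\ref{as:reg} and~\ref{as:ext} hold. For every $r$, $K$ and $\bar u\in U^K$ there is a constant $C$ such that, whenever
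\[
T\ge\log_2\log(1/\delta)+C,
\]
some smooth $\psi$ with $\norm\psi_r\le\delta$ selects $\bar u$.
\end{theorem}

\begin{pf*}{Proof.}
For $k<K$, use \eqref{eq:update} with $s_0=1$ and $\omega=\bar u_k-\phi_k(x)$. Then $\phi_k+s\omega\in U$ by convexity.

Suppose that $x_k$ is bounded on live histories. Then so are $\omega$, $a$ and $\vartheta$, and we choose a constant $\rho_k\ge\max(1,C_0\sup|\vartheta|)$. It follows that $x_{k+1}$ is bounded on live histories. None of these bounds involves $y$ or $T$.

Choose a constant $b\ge1+\sum_{k<K}\sup(|a|+\rho_k|\vartheta|)$ and put $y_0=-b\one$. Then \eqref{eq:cond} holds for $k<K$, and $y_K\in[-2b,0]^N$ on live histories. Lemma~\ref{lem:amp} applies with $R,b,S$ independent of $T$ and $\delta$. Along the equilibrium path $s_k=1$, so $u_k=\bar u_k$ for $k<K$. \hfill\qed
\end{pf*}

\begin{remark}
This perturbed game is an ordinary dynamic game with $N+1$ additional states $(s,y)$. The dynamics of $x$ and the running costs are unchanged. Near its equilibrium, each stage game is the nominal stage game plus affine terms. The sensitivity therefore does not come from a nearly singular stage game.
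\end{remark}

The horizon in Theorem~\ref{thm:any} is optimal up to the additive constant, even among discontinuous perturbations. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{as:reg} there is $C$ with the following property. If $\sup|\psi|_\infty\le\delta$ and $\delta^{2^{-T}}\le1/C$, then every pure subgame perfect equilibrium satisfies
\[
|u_0-\phi_0(x_0)|\le C\delta^{2^{-T}}.
\]
\end{theorem}

Next we let the target occupy almost the whole horizon.

\begin{theorem}
\label{thm:long}
Let Assumptions~\ref{as:reg}--\ref{as:fade} hold and let $\bar u\in U^K$.
\begin{enumerate}
\item[(i)] If $\bar u$ is the path of a continuous $D$-equilibrium and
\[
T-K\ge\log_2\log(1/\delta)+C(1+D),
\]
then some smooth $\psi$ with $\norm\psi_0\le\delta$ selects $\bar u$.
\item[(ii)] If that equilibrium is $\Lambda$-Lipschitz and
\[
T-K\ge\log_2\!\big(\log\tfrac1\delta+K^2\log\Lambda\big)+C(1+D),
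\]
then $\psi$ can be chosen with $\norm\psi_r\le\delta$.
\item[(iii)] Conversely, if a continuous $\psi$ with $\norm\psi_0\le1$ selects $\bar u$, then $\bar u$ is the path of a continuous $D$-equilibrium with $D\le C(1+T-K)$.
\end{enumerate}
\end{theorem}

\begin{pf*}{Proof.}
Take $P_K$ from Lemma~\ref{lem:sel}. Set $s_K=1$ and
\[
y_K=P_K-J^K-V_K(x_K)+V_K(x_0)-b\one .
\]
The oscillation of $V_K$ on $X$ is bounded by Assumption~\ref{as:reg}. Thus $y_K\in[-2b,0]^N$ for $b=C(1+D)$. Lemma~\ref{lem:amp} gives a perturbation whose stage-$K$ values equal $P_K$ up to a constant. This proves (i), with $r=0$, and (ii).

For (iii), a unique equilibrium of a continuous game on a compact set has a closed graph, so it is continuous in the parameters. By backward induction all $\sigma_k$ are continuous. A deviation before stage $K$ changes the later costs and $\psi$ by at most $C(1+T-K)$. It therefore cannot lower $J_n^K$ by more than this. \hfill\qed
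\end{pf*}

\begin{corollary}
\label{cor:olne}
Let Assumptions~\ref{as:reg}--\ref{as:fade} hold and let $\bar u$ be a global OLNE of the nominal game. Some smooth $\psi$ with $\norm\psi_r\le e^{-T^2}$ selects all but the last $2\log_2T+C$ inputs of $\bar u$.
\end{corollary}

\begin{pf*}{Proof.}
Take the constant strategies $\sigma_k\equiv\bar u_k$, $k<K$. From the OLNE state at stage $j$, no player can lower its remaining cost by changing its inputs at stages $j,\dots,K-1$. By \eqref{eq:fade}, starting from another state and discarding the costs from stage $K$ on changes this comparison by at most $C$. So $\sigma$ is a $C$-equilibrium. Apply Theorem~\ref{thm:long}(ii) with $\Lambda=2$. \hfill\qed
\end{pf*}

Call $\bar u\in U^K$ \emph{individually rational}, with constant $C_4$, if for each $n$ the other players have $C_4$-Lipschitz feedback laws $\pi^n_k(x)$ with the following property. On every interval of stages before $K$, from every state and for all inputs of player $n$, its cost against $\pi^n$ is at least its cost along $\bar u$ minus $C_4$. The next result is proved in Appendix~\ref{app:ir}.

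\begin{corollary}
\label{cor:ir}
Let Assumptions~\ref{as:reg}--\ref{as:fade} hold and let $\bar u\in U^K$ be individually rational. If $T-K\ge\log_2\log(1/\delta)+C\sqrt K$, where $C$ depends on $C_4$, then some smooth $\psi$ with $\norm\psi_r\le\delta$ selects $\bar u$.
\end{corollary}

One may ask whether these effects disappear when the perturbation has no memory. In general they do not. Consider an unconstrained, time-invariant game with affine dynamics and quadratic costs. Suppose it has a stationary affine FNE $\phi$ whose values are the terminal costs, and that $x_0=0$ is a steady state of $\phi$. Then
\[
x_{k+1}=Ax_k+\sum_nB_nv_{n,k},\qquad F_k(x,v)=Fv,
\]
and $W(x)$ is affine.

\begin{theorem}
\label{thm:terminal}
For such a game, suppose that:
\begin{itemize}
\item $F+F^\top\succeq2\mu I$ with $\mu>0$, and each $B_n$ has full column rank;
\item $A$ is Schur stable and has a simple real eigenvalue $\lambda\ne0$ of smaller modulus than all its other eigenvalues;
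\item the $N\times N$ matrix
\[
\Gamma=W(0)F^{-1}\diag(B_1^\top p,\dots,B_N^\top p)
\]
is invertible, where $p$ is a left eigenvector for $\lambda$.
\end{itemize}
Then there is $\eta>0$ with the following property. For every $T\ge1$ and every $\bar u_0$ with $|\bar u_0-\phi(0)|\le\eta$, there is a real-analytic $\theta:\R^{n_x}\to\R^N$ such that $\psi=\theta(x_T)$ selects $\bar u_0$ and
\[
\norm\theta_{C^r(\R^{n_x})}\le C(r)^T|\lambda|^{T^2/2}\quad\text{for every }r .
\]
All perturbed stage games are $\mu/2$-strongly monotone at every state.
\end{theorem}

The proof is in Appendix~\ref{app:terminal}. The theorem limits what numerical methods can guarantee. Suppose a method receives the stage data and their first $r$ derivatives with absolute error $\delta$. Once $T\ge C\sqrt{\log(1/\delta)}$, the nominal data are a valid input for all of these games. The method's worst-case error in the first FNE input is then at least $\eta$.

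\section{Numerical Example}
\label{sec:ex}

Two players emit a pollutant with stock $x$:
\begin{align*}
x_{k+1}&=\tfrac12x_k+u_{1,k}+u_{2,k},\\
c_{n,k}&=\tfrac12(u_{n,k}-1)^2+\tfrac12x_k,\qquad c_{n,T}=x_T .
\end{align*}
Here $\phi=0$, $V_{n,k}=x+(T-k)/2$ and $E_n=\frac12u_n^2+u_{3-n}$. Without constraints and with $x_0=0$, Theorems~\ref{thm:any}, \ref{thm:lower} and~\ref{thm:terminal} apply. With $U_n=[-2,2]$ and $X=[-8,8]$, Assumption~\ref{as:fade} also holds. The cooperative input $(-1,-1)$ has $E_n=-1/2$, so Corollary~\ref{cor:ir} applies to it with $\pi=0$.

In this game the squaring phase has a closed-form variant. Let $\omega_0=-0.1$ and $a_0=0.1$, and define
\begin{align*}
z_{k+1}&=-3a_k\omega_k\sin\frac{u_{1,k}+u_{2,k}-2\omega_k}{3a_k},\\
\omega_{k+1}&=\sqrt{1+2z_{k+1}}-1,\qquad a_{k+1}=1-\sqrt{1-6a_k^2}.
\end{align*}
By induction, $|\omega_k|\le a_k$ and $|z_{k+1}|\le3a_k^2$. The stage game $E_n+z_{k+1}$ is $\frac13$-strongly monotone. Its equilibrium is $(\omega_k,\omega_k)$, with cost $\omega_k+\omega_k^2/2$, which equals $z_k$ for $k\ge1$. Therefore $\psi_1=\psi_2=z_T$ selects $u_0=(-0.1,-0.1)$.

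Numerically, $a_1,\dots,a_4$ are about $3.0\cdot10^{-2}$, $2.8\cdot10^{-3}$, $2.3\cdot10^{-5}$ and $1.6\cdot10^{-9}$. With $T=5$, a perturbation smaller than $10^{-17}$ in supremum norm thus moves both first FNE inputs by $0.1$. In contrast, any OLNE of the perturbed game satisfies $\frac12\sum_ku_{n,k}^2\le2\cdot10^{-17}$, so its inputs stay below $10^{-8}$.

\section{Conclusion and Future Directions}
\label{sec:conc}

For regular, stable games with externalities of full rank, total costs known to accuracy $\delta$ determine the first FNE input only up to a horizon of $\log_2\log(1/\delta)+O(1)$. Uniqueness of the equilibrium does not help, and neither does accuracy in finitely many derivatives. With fading memory, an OLNE is the FNE trajectory of an extremely close game except near the end, but so are many other trajectories.

Several questions remain. Theorems~\ref{thm:any} and~\ref{thm:long} use perturbations with memory. Theorem~\ref{thm:terminal} avoids memory, but it covers only a class of LQ games and a ball of first inputs. We do not know the full set of trajectories that terminal costs can select. All our results concern deterministic games with exact observations. Noise smooths the value functions, and it would be useful to know how much noise restores a stable dependence on the model.

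\appendix

\section{Auxiliary Proofs}

\subsection{Proof of Lemma~\ref{lem:amp}}
\label{app:amp}

It remains to bound $\psi=s_Ty_T$. Each squaring stage squares $C_3b_k$, so
\[
t:=C_3b_{T-r}\le2^{-2^M}.
\]
Each smoothing stage multiplies $b_k$ by $t$. Hence $b_T=t^{r+1}/C_3$, and all radii satisfy $t/(3C_1)\le\rho_k\le1$.

Let $\hat y_k=y_k/b_k$. We claim that, at histories that are live at stage $k+1$, the pair $(s_{k+1},\hat y_{k+1})$ is a function of $(x_k,v_k/\rho_k,s_k,\hat y_k)$ with uniformly bounded derivatives.

This is clear in the waiting phase. In the other phases, $q/m_k$ and $(y-q)/b_{k+1}$ are affine in $\hat y_k$ with bounded coefficients. Since $\Omega_k$ and $\vartheta$ vanish at $q=0$, the ratios $\omega/m_k$ and $\vartheta/m_k$ are bounded functions of $(x,s,\hat y)$ with bounded derivatives. The claim now follows from
\begin{align*}
\frac d{\rho_k}&=\frac v{\rho_k}-\frac{m_k}{\rho_k}\,s\,\frac\omega{m_k},\\
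\hat y_n^+&=\frac{y_n-q_n}{b_{k+1}}+\frac{m_k\rho_k}{b_{k+1}}\,\frac{\vartheta_n^\top}{m_k}\,\frac{d_n}{\rho_k},
\end{align*}
because $m_k\le\rho_k$, $m_k\rho_k\le b_{k+1}$ and $|d|<\rho_k$.

The functions $x_k$ and $v_k/\rho_k$ have scale $C^{k+1}/t$. By induction, $(s_T,\hat y_T)$ has scale $C^TS/t$ on live histories. The factor $1/t$ appears only once. Therefore
\[
\norm\psi_r\le Cb_T(C^TS/t)^r\le Ct\,(C^TS)^r .
\]
Here the bound extends to the closure of the live set by continuity, and $\psi$ vanishes on the rest of $U^T$.

Let $H=\log(1/\delta)+r(K+\log S)\ge1$. Since $T=K+M+O(b)$, the bound is at most $\delta$ when $2^M\ge C(H+b+M)$. This follows from \eqref{eq:tail} if its constant is large enough. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:sel}}
\label{app:sel}

Fix a player $n$. We first prove three facts about the forecasts.

\emph{Fact 1. If $|d_{i,k}|<\epsilon$ for all $i$, then $|\hat J_{k+1}-\hat J_k|\le C/K$.}

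The sequences $\tilde w^k$ and $\tilde w^{k+1}$ are linked. So $w^k$ and $w^{k+1}$ agree before stage $k$ and differ by $O(K^{-2})$ at each remaining stage. Apply \eqref{eq:fade}.

\emph{Fact 2. Let $j\le k$. Suppose that $|d_i|<\epsilon$ for all $i\ne n$ at stages $j,\dots,k-1$, and that $\tilde u_n=u_n$ at all but at most one of these stages. Then $\hat J_{n,j}\le\hat J_{n,k}+D+C$.}

Consider two continuations of $\tilde u_{<j}$. In $w''$, everyone follows $\sigma$. In $w'$, player $n$ uses its inputs from $\tilde w^k$ and the others follow $\sigma$. Then $J_n^K(w'')\le J_n^K(w')+D$. Moreover, $w''$ is linked to $\tilde w^j$ and $w'$ is linked to $\tilde w^k$. By \eqref{eq:linked} and \eqref{eq:fade},
\[
J_n^K(\tilde w^j)\le J_n^K(\tilde w^k)+D+C .
\]
Costs before stage $j$ cancel in this inequality. They also cancel between $w^j$ and $w^k$. From stage $j$ on, the inputs of $w^j$ and $\tilde w^j$ agree, and the input differences between $w^k$ and $\tilde w^k$ sum to at most $C$. Since $X$ is bounded, \eqref{eq:fade} gives the claim.

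\emph{Fact 3. If $\gamma>0$, then $\hat J^\circ\le\hat J_{n,k+1}+D+C$. If also $|d_n|<\epsilon$, then $|\hat J^\circ-\hat J_{n,k+1}|\le C/K$.}

If $|d_{>n}|\ge\epsilon$, the record $\tilde u_k$ does not depend on $d_n$. Then $|\hat J^\circ-\hat J_{n,k+1}|\le C|d_n|$ by \eqref{eq:fade}, and both claims follow. Otherwise $|d_i|<\epsilon$ for all $i\ne n$, and Fact~1 gives $|\hat J^\circ-\hat J_{n,k}|\le C/K$. The first claim then follows from Fact~2 applied to the single stage $k$, and the second from Fact~1.

\emph{Lower bound.} Let $e_k=\max(1,\hat J_{n,k}-P_{n,k})$. We show that $e_{k+1}\le e_k+C/K$. By \eqref{eq:sel}, it suffices to show that $Y\ge\hat J_{n,k+1}-e_k-C/K$ when $\gamma>0$.

If $|d_n|\ge\epsilon$, then $Y\ge\hat J_{n,k+1}-1$ by the choice of $g$. If $|d_n|<\epsilon$, we use $Y\ge Z$. Fact~3 gives $\hat J^\circ\ge\hat J_{n,k+1}-C/K$. When $\alpha>0$, Fact~1 gives $P_{n,k}\ge\hat J_{n,k+1}-e_k-C/K$. The required bound on $Z$ follows. Summing over the stages gives $P_{n,K}\ge J_n^K-C$.

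\emph{Upper bound.} We have $Y\le\max(Z,\hat J_{n,k+1})+C/K$. If $\alpha\gamma=0$, then \eqref{eq:sel} and Fact~3 give $P_{n,k+1}\le\hat J_{n,k+1}+D+C$. If $\alpha\gamma>0$, they give
\[
P_{n,k+1}\le\max\big(P_{n,k},\,\hat J_{n,k+1}+D+C\big)+C/K .
\]
Hence $P_{n,K}\le\hat J_{n,j}+D+C$ for some $j\le K$ such that $\alpha\gamma>0$ at all stages $j,\dots,K-1$. At those stages $|d_{<n}|<\epsilon$ and $|d_{>n}|<\epsilon/2$, so $\tilde u_n=u_n$. Fact~2 gives $P_{n,K}\le J_n^K+2D+C$. This proves \eqref{eq:selbound}.

\emph{Scale.} The records, completions, states and values \eqref{eq:sel} form a composition of depth $O(K)$, in which each map has $O(K)$ arguments. In the Lipschitz case, the derivatives of these maps up to order $r$ are bounded by $(K\Lambda/\epsilon)^C$. The chain rule gives
\[
\log S\le CK\log(K\Lambda/\epsilon)\le CK^2\log\Lambda .
\]
\hfill\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
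\label{app:lower}

Fix a subgame perfect equilibrium. Let $z_k(h)$ be its total cost after history $h$, minus $J^k+V_k(x_k)$. Suppose that $|z_{k+1}|_\infty\le e(1+|x_{k+1}|)^2$ at all histories. This holds with $e=\delta$ when $k+1=T$.

Let $\phi_k(x)+v$ be the equilibrium input at a history with state $x$. Let $L\ge\mu$ bound the Hessians of the $Q_{n,k}$, and put $t=\mu/L$. Player $n$ does not gain by playing $(1-t)v_n$ and then returning to its strategy. Taylor's theorem and the linear growth of $f_k$ and $\phi_k$ give
\[
t\,v_n^\top F_{n,k}(x,v)-\tfrac12Lt^2|v_n|^2\le Ce(1+|x|+|v|)^2 .
\]
Summing over $n$ and using strong monotonicity,
\[
\frac{\mu^2}{2L}|v|^2\le Ce(1+|x|+|v|)^2 .
\]
If $e$ is below a fixed constant $\bar e\le1$, then $|v|\le C\sqrt e\,(1+|x|)$.

Now $z_k=E_k(x,v)+z_{k+1}$ and $|E_k(x,v)|\le C(1+|x|+|v|)|v|$. Hence $|z_k|_\infty\le C_*\sqrt e\,(1+|x|)^2$ for a constant $C_*\ge1$. By induction, the coefficient at stage $k$ is at most $C_*^2\delta^{2^{-(T-k)}}$. The hypothesis keeps these coefficients below $\bar e$. The bound on $v$ at $k=0$ is the claim. \hfill\qed

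\subsection{Proof of Corollary~\ref{cor:ir}}
\label{app:ir}

Divide the $K$ stages into blocks of length $M=\lceil\sqrt K\rceil+1$, the last possibly shorter. At the start of each block set $g_n=0$ for all $n$. After each stage update
\[
g_n\leftarrow\min\{1,\,M(g_n+|u_{n,k}-\sigma_{n,k}|)\}.
\]
Here $\sigma_{i,k}$ is the projection onto $U_i$ of
\[
\bar u_{i,k}+\sum_{n\ne i}g_n\big(\pi^n_{i,k}(x_k)-\bar u_{i,k}\big).
\]
This profile has path $\bar u$ and is $(CM)^M$-Lipschitz.

Consider a block in which only player $n$ deviates. Only $g_n$ can be nonzero. It is nondecreasing and lies in $[1/M,1)$ for at most one stage. Apart from at most two stages, the block thus has two parts. In the first, all inputs are within $C/M$ of $\bar u$. In the second, the other players use $\pi^n$.

By \eqref{eq:fade} and individual rationality, player $n$ pays at least its cost along $\bar u$ minus $C$ in this block. By conforming, it pays at most that cost plus $C$. In the block where a subgame starts, it can gain at most $CM$. So $D\le C(M+K/M)\le C\sqrt K$, and Theorem~\ref{thm:long}(ii) applies. \hfill\qed

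\subsection{Proof of Theorem~\ref{thm:terminal}}
\label{app:terminal}

We first build a rapidly decaying approximate solution of the linearized Bellman recursion, working forward in time. We then run the exact recursion backward from its last term.

\emph{Coordinates and norms.} Relabel the stages so that the game starts at $k_0-1$ and ends at $k_1=k_0+T-1$. The large integer $k_0$ will not depend on $T$. Write the perturbation of the stage-$k$ values as $\Theta_k(z)$, where $z=A^{-k}x$. For $1\le\tau\le3$ and $\Theta$ holomorphic on the strip $|\mathrm{Im}\,z|<\tau$, put
\[
\norm\Theta_{(\tau)}=\sup_{|\mathrm{Im}\,z|<\tau}|\Theta(z)|\,e^{\tau|\mathrm{Re}\,z|^{1/2}} .
\]
If $\tau$ is lowered by $\Delta$, differentiation has norm at most $C/\Delta$, and multiplication by a coordinate has norm at most $C/\Delta^2$. Note that $\norm{A^{-k}}\le C|\lambda|^{-k}$.

\emph{Step 1: one exact Bellman step.} Let $B=[B_1\ \cdots\ B_N]$ and
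\[
\mathcal D_k\Theta=-F^{-1}\big((A^{-k-1}B_n)^\top\nabla\Theta_n\big)_{n=1}^N .
\]
The first-order conditions and the value update are
\begin{subequations}
\begin{align}
v&=(\mathcal D_k\Theta_{k+1})(z+A^{-k-1}Bv),\label{eq:fixed}\\
\Theta_k(z)&=\Theta_{k+1}(z+A^{-k-1}Bv)+E(A^kz,v).\label{eq:bell}
\end{align}
\end{subequations}
Here $E(x,v)$ is $W(x)v$ plus a fixed quadratic form in $v$. The linearization is
\[
L_k\Theta=\Theta+W(A^kz)\,\mathcal D_k\Theta .
\]

Let $\tau_k=2-1/k$ and $\ell_k=C_5k^6|\lambda|^{-k}$, with $C_5$ large. Then $L_k$ has norm at most $\ell_k$ from index $\tau_{k+1}$ to index $\tau_k$.

Suppose that $\nu=\norm{\Theta_{k+1}}_{(\tau_{k+1})}\le\ell_k^{-2}$. Use Cauchy's estimates on the strip of width $(\tau_k+\tau_{k+1})/2$. The right side of \eqref{eq:fixed} is bounded by $Ck^2|\lambda|^{-k}\nu$, and its Lipschitz constant in $v$ is at most $Ck^4|\lambda|^{-2k}\nu\le C/C_5^2$. For $v$ within the first bound, the shift $A^{-k-1}Bv$ is smaller than $(\tau_{k+1}-\tau_k)/2$. The contraction principle therefore gives a holomorphic solution $v(z)$ on the strip of width $\tau_k$. It is real for real $z$ and depends continuously on $\Theta_{k+1}$.

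The same Lipschitz bound holds for all real $v$. So the stage game is $\mu/2$-strongly monotone, and $v(z)$ is its only equilibrium. Taylor expansion of \eqref{eq:fixed} and \eqref{eq:bell} gives
\begin{equation}
\label{eq:quad}
\begin{aligned}
\norm{v-\mathcal D_k\Theta_{k+1}}_{(\tau_k)}&\le\ell_k^3\nu^2,\\
\norm{\Theta_k-L_k\Theta_{k+1}}_{(\tau_k)}&\le\ell_k^3\nu^2 .
\end{aligned}
\end{equation}
The remainders carry the square of the decaying weight, which absorbs the linear growth of $W$.

\emph{Step 2: an approximate right inverse.} Split $L_k=L_k^0+\mathcal E_k$, where $L_k^0=I+W(0)\mathcal D_k$. The operator $L_k^0$ has constant coefficients and symbol
\[
\Gamma_k(\xi)=I-iW(0)F^{-1}\diag\big((A^{-k-1}B_n)^\top\xi\big).
\]
Let $e$ be the right eigenvector for $\lambda$ with $p^\top e=1$. Since $\lambda^kA^{-k}\to ep^\top$,
\[
\lambda^{k+1}\Gamma_k(\xi)\to-i(e^\top\xi)\Gamma
\]
locally uniformly in complex $\xi$.

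We use the following standard facts about the Gevrey class of order $3/2$ \cite{rodino}. It contains cutoff functions, and it is preserved by multiplication with bounded holomorphic functions. A compactly supported member has Fourier transform $O(e^{-c|z|^{2/3}})$. The constants are uniform over bounded families with a common support.

Choose an even cutoff $\kappa$ of this class, compactly supported in $\{e^\top\xi\ne0\}$ and equal to $1$ on a symmetric compact set $\Xi$ with nonempty interior. For large $k$, let $\mathcal R_k$ be the Fourier multiplier with symbol $\kappa\Gamma_k^{-1}$. Its kernel is real and bounded by $C|\lambda|^ke^{-c|z|^{2/3}}$. Because $|z|^{1/2}$ is subadditive, $\mathcal R_k$ has norm at most $C|\lambda|^k$ at each index $\tau$.

On functions with Fourier support in $\Xi$, we have $L_k^0\mathcal R_k=I$. Both $\mathcal R_k$ and $\mathcal E_k$ preserve this support, since $W$ is affine. If the index is lowered by $k^{-5}$, then $\mathcal E_k\mathcal R_k$ has norm at most $Ck^{15}\norm{A^k}$. This is at most $1/2$ for $k\ge k_0$ when $k_0$ is large. Define
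\[
\Theta^a_{k+1}=\mathcal R_k\sum_{j=0}^{k^3-1}(-\mathcal E_k\mathcal R_k)^j\Theta^a_k .
\]
Then
\[
L_k\Theta^a_{k+1}-\Theta^a_k=-(-\mathcal E_k\mathcal R_k)^{k^3}\Theta^a_k .
\]
Step $k$ lowers the index by $k^{-2}$, so the total loss is less than $1$.

We start this sequence from a parameter $\zeta\in\R^{n_u}$ with $|\zeta|\le2\eta$. Consider the functions $\int\sin(\xi^\top z)\kappa'(\xi)\,d\xi$, where $\kappa'$ is a Gevrey bump supported in $\Xi$. They have finite norm at index $3$, and their gradients at $0$ span $\R^{n_x}$. Fix finitely many of them that still span. Choose $\Theta^a_{k_0}$ as a combination of these, linear in $\zeta$, with
\[
\nabla\Theta^a_{n,k_0}(0)=-(A^{k_0})^\top B_n(B_n^\top B_n)^{-1}(F\zeta)_n .
\]
Then $(\mathcal D_{k_0-1}\Theta^a_{k_0})(0)=\zeta$. For a constant $C_6\ge1$ independent of $k_0$, we obtain
\begin{equation}
\label{eq:approx}
\begin{aligned}
\norm{\Theta^a_k}_{(2)}&\le\nu_k:=C_6\eta\prod_{j=k_0}^{k-1}C_6|\lambda|^j,\\
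\norm{L_k\Theta^a_{k+1}-\Theta^a_k}_{(2)}&\le2^{-k^3}\nu_k .
\end{aligned}
\end{equation}
We take $k_0$ large enough that $C_6|\lambda|^{k_0}\le1$.

\emph{Step 3: the exact recursion.} Let $\Pi_k=\prod_{j=k_0}^{k-1}\ell_j$, so that $\Pi_k\nu_k\ge\eta$. Put
\[
\Sigma=\sum_{j\ge k_0}\Pi_j\big(4\ell_j^3\nu_{j+1}^2+2^{-j^3}\nu_j\big).
\]
For fixed $k_0$, the first terms are $\eta^2|\lambda|^{j^2/2}e^{O(j\log j)}$, so they sum to $O(\eta^2)$. The second terms are at most $\eta\,e^{Cj^2}2^{-j^3}$, uniformly in $k_0$. We can thus choose first $k_0$ and then $\eta$ so that
\[
\ell_{k_0}\Sigma\le\eta/4,\qquad4\ell_{k_0}^3\nu_{k_0}^2\le\eta/4,
\]
and $2\nu_k\le\ell_{k-1}^{-2}$ for all $k\ge k_0$.

Set $\Theta_{k_1}=\Theta^a_{k_1}$ and apply Step~1 backward. Let $e_k=\norm{\Theta_k-\Theta^a_k}_{(\tau_k)}$. If $e_{k+1}\le\nu_{k+1}$, then Step~1 applies at stage $k$, and \eqref{eq:quad} and \eqref{eq:approx} give
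\[
e_k\le\ell_ke_{k+1}+4\ell_k^3\nu_{k+1}^2+2^{-k^3}\nu_k .
\]
Multiply by $\Pi_k$ and sum, using $e_{k_1}=0$. This gives $\Pi_ke_k\le\Sigma\le\eta$, so $e_k\le\nu_k$ and the induction continues down to $k_0$. Step~1 then also applies at the initial stage $k_0-1$.

By \eqref{eq:quad}, the first deviation $v(\zeta)$ at $x_0=0$ satisfies
\[
|v(\zeta)-\zeta|\le\ell_{k_0}e_{k_0}+4\ell_{k_0}^3\nu_{k_0}^2\le\eta .
\]
It is continuous in $\zeta$. Let $\bar v=\bar u_0-\phi(0)$. The map $\zeta\mapsto\bar v+\zeta-v(\zeta)$ sends the ball of radius $2\eta$ to itself. Brouwer's theorem gives a $\zeta$ with $v(\zeta)=\bar v$.

Finally, let $\theta(x)=\Theta^a_{k_1}(A^{-k_1}x)$. By Cauchy's estimates and \eqref{eq:approx},
\[
\norm\theta_{C^r}\le C|\lambda|^{-rk_1}\nu_{k_1}\le C(r)^T|\lambda|^{T^2/2}.
\]
\hfill\qed

\end{document}
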